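\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,a4wide}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\oN}{\overline{N}}
\newcommand{\oX}{\overline{X}}

\begin{document}

\title{Perfect simulation for the Feynman-Kac law:\\
a short proof without densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the branching algorithm of
Andrieu, Chopin, Doucet and Rubenthaler samples exactly from a Feynman-Kac
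law. It uses only the joint law of one ancestral line and the final
population size. The algorithm as printed needs a small correction. We
prove the result for both natural corrections, and show by an example that
it fails if neither is made.
\end{abstract}

\section{Introduction}

Let $(X_k)_{k\geq1}$ be a Markov chain on a measurable space $E$, with
initial law $M_1$ and kernel $M$, and let $G_k:E\to\R_+$ be measurable
potentials. Fix a horizon $P$ and call $\mathbb{M}$ the law of
$(X_1,\dots,X_P)$. The law to be sampled is
\[
\pi(dz)=\frac1Z\prod_{k=1}^{P-1}G_k(z_k)\,\mathbb{M}(dz),
\qquad z=(z_1,\dots,z_P)\in E^P,
\]
where $Z\in(0,\infty)$ is the normalising constant. We write
$[n]=\{1,\dots,n\}$ and $[\infty]=\N^*=\{1,2,\dots\}$, and we use $\wedge$,
$\vee$ for minimum and maximum.

Andrieu, Chopin, Doucet and Rubenthaler \cite{ACDR12} build a Markov
transition on $E^P$ out of two branching systems. Their main result (Lemmas
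3.2 and 3.3 there) is that it preserves $\pi$ and that its backward coupling
returns a sample of law $\pi$. Following \cite{ADH10}, they compute two
densities on a space of marked, randomly permuted forests, take their ratio,
apply the Metropolis argument on that space, and conclude with a theorem of
\cite{FT98}. Extended densities also underlie the later work of \cite{MNS17}
on Poisson branching and of \cite{FJLM26} on conditional resampling. A
different exact sampler is given in \cite{LDL14}.

Here the law of a forest is never written down. We count the lines of descent
(Lemma \ref{lem:lines}), and an accepted move then becomes a symmetric
expression in two independent copies of a pair (path, integer). The result
follows (Lemma \ref{lem:rev} and Theorem \ref{thm:main}) with no reference
measure, no permutations and no quoted theorem on Markov chains.

The ingredients are classical. Lemma \ref{lem:lines} is a form of the spine
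formula for branching processes \cite{CRW91,LPP95}; see \cite{DKP15} for an
analogue with interacting particles. The symmetry is the one behind detailed
balance for Metropolis kernels \cite{Tie98}. The last step is the argument of
\cite{PW96}, used for independence samplers in \cite{CT02}. Our contribution
is to reduce the proof to these few lines, and to make the following
correction.

Read literally, the algorithm of \cite{ACDR12} is biased, because its
conditional forest and its acceptance ratio do not match (Section
\ref{sec:example}). Either one can be kept if the other is adjusted. A
parameter $r\in\{1,\infty\}$ lets us treat both choices at once: $r=1$ keeps
the conditional forest and $r=\infty$ keeps the acceptance ratio (Section
\ref{sec:source}). These comments concern the arXiv text. Of its later version
\cite{HAL} we know only the abstract.

\section{Lines of descent in branching processes}

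\subsection{Description of the free forest}

At time $1$ there are $n_1\geq1$ roots, placed independently with law $M_1$.
A particle located at $x$ at time $k<P$ has $j$ children with probability
$f_k(x,j)$. They are numbered from $1$ to $j$ and placed independently with
law $M(x,\cdot)$. Distinct particles reproduce independently. We call this
system the \emph{free forest}, and $\oN$ its size at time $P$.

A particle at time $P$ is named by a word $v=(v_1,\dots,v_P)$: start from root
$v_1$, go to its child number $v_2$, and so on. The positions met on the way
form a path $\oX^v\in E^P$. Let $\A$ be the set of particles at time $P$ with
$v_2,\dots,v_P\leq r$. For $r=\infty$ this is the whole last generation. For
$r=1$ it consists of the particles reached through first children only.

\begin{hypothesis}\label{hyp}
For each $k<P$ there is a constant $c_k\in(0,\infty)$ such that
$\sum_j(j\wedge r)f_k(x,j)=c_kG_k(x)$ for all $x\in E$.
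\end{hypothesis}

We assume this throughout. We can then define laws
$\widehat f_k(x,\cdot)$ on $\N^*$ by
\begin{equation}\label{eq:fhat}
(j\wedge r)\,f_k(x,j)=c_k\,G_k(x)\,\widehat f_k(x,j),
\end{equation}
with any measurable choice where $G_k(x)=0$.

\subsection{Conditional forest}

Take $z\in E^P$ and $a\in(\N^*)^{P-1}$. Lay down one line of descent with
positions $z_1,\dots,z_P$. Add, independently,
\begin{itemize}
\item $n_1-1$ other roots, with law $M_1$;
\item for each $k<P$, $a_k-1$ other children of the $k$-th particle of the
line, with law $M(z_k,\cdot)$.
\end{itemize}
The added particles and their descendants reproduce as in the free forest.
Let $Q_{z,a}$ be the law of the total size at time $P$, the line included.

The \emph{conditional forest along $z$} is this system when the $a_k$ are
first drawn independently with laws $\widehat f_k(z_k,\cdot)$. Its size at
time $P$ is written $N(z)$; it is at least $1$. We denote by $(Y,N)$ the pair
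obtained by drawing $Y\sim\pi$ and then $N=N(Y)$.

\subsection{Sum over the lines}

\begin{lem}\label{lem:lines}
Let $c=n_1Z\prod_{k<P}c_k$. For every measurable $h\geq0$,
\[
\E\Big(\sum_{v\in\A}h(\oX^v,\oN)\Big)=c\;\E\big(h(Y,N)\big).
\]
\end{lem}

\begin{proof}
Fix a word $v\in[n_1]\times[r]^{P-1}$ and draw the free forest along $v$
first: the position $z_1$ of root $v_1$, its number $a_1$ of children, the
position $z_2$ of its child $v_2$ if there is one, and so on. The particle
$v$ is born if and only if $v_{k+1}\leq a_k$ for all $k<P$. In that case it
remains to draw the other roots, the other children and their descendants, so
$\oN$ has conditional law $Q_{z,a}$, whatever $v$ is. Hence
\[
\E\big(h(\oX^v,\oN)\,;\,v\in\A\big)
=\int\mathbb{M}(dz)\sum_a Q_{z,a}\big(h(z,\cdot)\big)
\prod_{k<P}\ind_{v_{k+1}\leq a_k}\,f_k(z_k,a_k).
\]
Summing over $v$ gives a factor $n_1$ and turns the $k$-th indicator into
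$a_k\wedge r$. By (\ref{eq:fhat}) and the definition of $\pi$, the sum is
\[
c\int\pi(dz)\sum_a Q_{z,a}\big(h(z,\cdot)\big)
\prod_{k<P}\widehat f_k(z_k,a_k)=c\;\E\big(h(Y,N)\big).\qedhere
\]
\end{proof}

\section{Perfect simulation algorithm}

\subsection{Markovian transition}\label{sec:transition}

One step from $z\in E^P$ goes as follows. The three draws are independent.
\begin{enumerate}
\item Draw a conditional forest along $z$, of final size $N(z)$.
\item Draw the \emph{proposal}: a free forest and, if $\oN\geq1$, a particle
$B$ chosen uniformly in its last generation.
\item Draw $V$ uniform on $[0,1]$. If $B\in\A$ and $V\leq\oN/N(z)$,
\emph{accept} and move to $\oX^B$. Otherwise stay at $z$.
\end{enumerate}
The condition $B\in\A$ is deemed false when $\oN=0$. For $r=\infty$ it says
only that $\oN\geq1$.

\begin{lem}\label{lem:rev}
This transition is reversible with respect to $\pi$. In particular, it
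leaves $\pi$ invariant.
\end{lem}

\begin{proof}
Start from $Y\sim\pi$, write $N=N(Y)$, and let $Y'$ be the new state. Given
$Y$ and the two forests, each $v\in\A$ is chosen and accepted with probability
\[
\frac1{\oN}\Big(1\wedge\frac{\oN}{N}\Big)=\frac1{N\vee\oN}.
\]
The free forest is independent of $(Y,N)$, so we may apply Lemma
\ref{lem:lines} with $(Y,N)$ held fixed. For measurable $g\geq0$ this gives
\begin{equation}\label{eq:sym}
\E\big(g(Y,Y')\,;\,\text{accept}\big)
=\E\Big(\sum_{v\in\A}\frac{g(Y,\oX^v)}{N\vee\oN}\Big)
=c\;\E\Big(\frac{g(Y,\widetilde Y)}{N\vee\widetilde N}\Big),
\end{equation}
where $(\widetilde Y,\widetilde N)$ is an independent copy of $(Y,N)$. The
right-hand side is unchanged when the two arguments of $g$ are swapped. So is
$\E(g(Y,Y')\,;\,\text{reject})$, because $Y'=Y$ on that event. Thus $(Y,Y')$
and $(Y',Y)$ have the same law.
\end{proof}

\subsection{Backward coupling}

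As in \cite{ACDR12}, realise the transition for all starting points at once
as a map $z\mapsto F_U(z)$, driven by one random variable $U$. The proposal
and $V$ are functions of $U$ alone, the size of the conditional forest is a
function $N(z,U)$, and for each $z$ they have the joint law of Section
\ref{sec:transition}. Any jointly measurable realisation is allowed.

Let $\mathcal{E}_P$ be the set of values taken by $(X_1,\dots,X_P)$. Suppose
that a measurable function $L$ satisfies
\begin{equation}\label{eq:bound}
N(z,u)\leq L(u)<\infty\qquad\text{for all }z\in\mathcal{E}_P\text{ and all }u.
\end{equation}
Let $C$ be the set of those $u$ for which $B\in\A$ and $V\leq\oN/L$. With
$U_0,U_{-1},\dots$ independent copies of $U$, put
\[
T=\inf\{i\geq0:U_{-i}\in C\},\qquad\varepsilon=\p(U\in C).
\]
Then $\p(T>n)=(1-\varepsilon)^{n+1}$. If $\varepsilon=0$ there is no output
to speak of. This cannot happen when $V$ is independent of the pair formed by
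$L(U)$ and the proposal. Indeed $\E(\#\A)=c>0$ by Lemma \ref{lem:lines}, so
$\p(B\in\A)>0$ and $\varepsilon=\E(1\wedge(\oN/L)\,;\,B\in\A)>0$.

\begin{thm}\label{thm:main}
Assume (\ref{eq:bound}) and $\varepsilon>0$. Then $T$ is almost surely finite
and, for every $z\in\mathcal{E}_P$, the path
$W=F_{U_0}\circ\dots\circ F_{U_{-T}}(z)$ has law $\pi$.
\end{thm}

\begin{proof}
Fix $n$. Take $Y_{n+1}\sim\pi$ independent of $(U_{-i})_{i\geq0}$ and set
$Y_i=F_{U_{-i}}(Y_{i+1})$ for $i=n,\dots,0$. Each $Y_i$ has law $\pi$ by Lemma
\ref{lem:rev}. For each $u$, the bound (\ref{eq:bound}) holds
$\mathbb{M}$-almost everywhere, hence $\pi$-almost everywhere. As $Y_{i+1}$ is
independent of $U_{-i}$, we get $N(Y_{i+1},U_{-i})\leq L(U_{-i})$ almost
surely for all $i\leq n$.

On $\{T\leq n\}$, the proposal of $U_{-T}$ is therefore accepted both from
$Y_{T+1}$ and from $z$, so that $W=Y_0$ almost surely on this event. For every
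measurable $S\subset E^P$ we obtain
\[
|\p(W\in S)-\pi(S)|\leq\p(T>n)=(1-\varepsilon)^{n+1},
\]
and we let $n\to\infty$.
\end{proof}

This completes the proof that the following algorithm is exact.

\begin{algorithm}[H]
\begin{enumerate}
\item Draw and store $U_0,U_{-1},\dots$, stopping at the first index $T$ with
$U_{-T}\in C$.
\item Let $W$ be the path $\oX^B$ proposed by $U_{-T}$.
\item For $i=T-1,\dots,0$, replace $W$ by $F_{U_{-i}}(W)$.
\item Return $W$.
\end{enumerate}
\caption{Exact sampling from $\pi$}
\end{algorithm}

\section{Applications}

\subsection{The original offspring laws}\label{sec:source}

In our notation, \cite[Section 2.4]{ACDR12} takes bounded potentials and
requires
\begin{equation}\label{eq:general}
1-f_k(x,0)=G_k(x)/\Vert G_k\Vert_\infty.
\end{equation}
For the algorithm, Section 3.1 of that paper then fixes integers $q_k\geq1$
and chooses (up to misprints)
\begin{equation}\label{eq:uniform}
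f_k(x,j)=\frac{G_k(x)}{q_k\Vert G_k\Vert_\infty}\quad(1\leq j\leq q_k),
\qquad f_k(x,j)=0\quad(j>q_k).
\end{equation}
The permutations used there only relabel the particles. They affect neither
the proposed path nor the population sizes.

\paragraph{Keeping the conditional forest: $r=1$.}
Every family satisfying (\ref{eq:general}) satisfies Hypothesis \ref{hyp},
with $c_k=1/\Vert G_k\Vert_\infty$, and $\widehat f_k$ is $f_k$ conditioned to
be non-zero. Our conditional forest is thus the one built in
\cite[Section 2.3]{ACDR12}. In that construction the marked line always goes
through first children. The density (2.2) of that paper omits the indicator
of this event, and the ratio (2.3) should vanish outside it. Once the
indicator is restored, the Metropolis ratio is $\ind_{B\in\A}\,\oN/N(z)$,
which is our rule. Lemma \ref{lem:rev} then gives Lemma 3.2 of \cite{ACDR12},
and Theorem \ref{thm:main} gives its Lemma 3.3 with the same indicator in the
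stopping rule.

\paragraph{Keeping the acceptance ratio: $r=\infty$.}
Hypothesis \ref{hyp} now asks that the mean number of children be
proportional to $G_k$. The laws (\ref{eq:uniform}) satisfy it, with
\[
c_k=\frac{q_k+1}{2\Vert G_k\Vert_\infty},\qquad
\widehat f_k(x,j)=\frac{2j}{q_k(q_k+1)}\quad(1\leq j\leq q_k).
\]
The ratio $\oN/N(z)$, the time $T$ and the output are exactly those of
\cite{ACDR12}, and its Lemmas 3.2 and 3.3 hold as stated. The only change is
that family sizes along the line are size-biased instead of uniform. This is
also the law described by formula (2.2) of that paper if it is taken without
the indicator and normalised, since the line can go through a family of $j$
children in $j$ ways.

\begin{rem}
The case $r=\infty$ is the useful one in practice, since for $r=1$ at most
$n_1$ particles of the proposal can be accepted. The bound used for directed
polymers in \cite[Section 4.1]{ACDR12} remains available. Grouping the
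particles by the time at which their ancestry leaves the line, one can realise
$N(z,U)$ as $1+N_0(U)+\sum_{k<P}N_k(z_k,U)$. If each $X_k$ takes finitely many
values, maximising term by term gives a function $L$ satisfying
(\ref{eq:bound}).
\end{rem}

\subsection{A two-point example}\label{sec:example}

The procedure printed in \cite{ACDR12} combines the conditional forest of the
case $r=1$ with the acceptance rule of the case $r=\infty$. We check that this
combination is not exact. (Biases caused by naive conditioning are also
discussed in \cite{FJLM26}, for populations of deterministic size.)

Take $E=\{\frac12,1\}$, $M_1$ uniform, $M(x,\cdot)=\delta_x$, $P=3$,
$G_1=1$ and $G_2(x)=x$. Paths are constant and we identify them with points of
$E$, so that $\pi(\{1\})=\frac23$. Use $n_1=1$ and the laws
(\ref{eq:uniform}) with $q_1=2$, $q_2=1$. A free root at $y$ has one or two
children with equal probabilities. Each of these has one child with
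probability $y$, and none otherwise. So, for both values of $y$,
\[
\p(\oN=1\mid y)=\tfrac y2+y(1-y)=\tfrac12,\qquad
\p(\oN=2\mid y)=\tfrac{y^2}2.
\]
Let the root of the conditional forest have two children with probability $p$,
and one otherwise. Then $N(x)=2$ with probability $px$, and $N(x)=1$
otherwise. With the ratio $\oN/N(x)$, the probability of moving from $x$ to
$y\neq x$ is
\[
K(x,y)=\frac12\Big(\frac12\Big(1-\frac{px}2\Big)+\frac{y^2}2\Big),
\quad\text{that is,}\quad
K(\tfrac12,1)=\frac{8-p}{16},\quad K(1,\tfrac12)=\frac{5-2p}{16}.
\]
The invariant law of $K$ gives mass $(8-p)/(13-3p)$ to the point $1$. By the
proof of Theorem \ref{thm:main}, backward coupling with $L=2$ returns a sample
of this invariant law. The size-biased value $p=\frac23$ gives the correct
mass $\frac23$. The value $p=\frac12$, obtained by conditioning on at least
one child, gives $\frac{15}{23}$.

\begin{thebibliography}{ACDR12}

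\bibitem[ACDR12]{ACDR12}
C.~Andrieu, N.~Chopin, A.~Doucet, and S.~Rubenthaler.
Perfect simulation for the Feynman-Kac law on the path space.
arXiv:1210.0376, 2012.

\bibitem[ADH10]{ADH10}
C.~Andrieu, A.~Doucet, and R.~Holenstein.
Particle Markov chain Monte Carlo methods.
\emph{J. R. Stat. Soc. Ser. B}, 72(3):269--342, 2010.

\bibitem[CRW91]{CRW91}
B.~Chauvin, A.~Rouault, and A.~Wakolbinger.
Growing conditioned trees.
\emph{Stochastic Process. Appl.}, 39:117--130, 1991.

\bibitem[CT02]{CT02}
J.~N. Corcoran and R.~L. Tweedie.
Perfect sampling from independent Metropolis-Hastings chains.
\emph{J. Statist. Plann. Inference}, 104(2):297--314, 2002.

\bibitem[DKP15]{DKP15}
P.~Del Moral, R.~Kohn, and F.~Patras.
A duality formula for Feynman-Kac path particle models.
\emph{C. R. Acad. Sci. Paris, Ser. I}, 353:465--469, 2015.

\bibitem[FJLM26]{FJLM26}
A.~Finke, A.~M. Johansen, A.~Lee, and L.~M. Murray.
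Resampling in conditional SMC algorithms.
arXiv:2606.25603, 2026.

\bibitem[FT98]{FT98}
S.~G. Foss and R.~L. Tweedie.
Perfect simulation and backward coupling.
\emph{Comm. Statist. Stochastic Models}, 14(1-2):187--203, 1998.

\bibitem[HAL]{HAL}
Exact sampling using branching particle simulation.
Preprint hal-00737040 (later version of \cite{ACDR12}).

\bibitem[LD{\L}14]{LDL14}
A.~Lee, A.~Doucet, and K.~{\L}atuszy\'nski.
Perfect simulation using atomic regeneration with application to Sequential
Monte Carlo. arXiv:1407.5770, 2014.

\bibitem[LPP95]{LPP95}
R.~Lyons, R.~Pemantle, and Y.~Peres.
Conceptual proofs of $L\log L$ criteria for mean behavior of branching
processes. \emph{Ann. Probab.}, 23(3):1125--1138, 1995.

\bibitem[MNS17]{MNS17}
B.~Miasojedow, W.~Niemiro, and M.~Startek.
Parallel particle MCMC with Poisson resampling.
arXiv:1707.01660, 2017.

\bibitem[PW96]{PW96}
J.~G. Propp and D.~B. Wilson.
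Exact sampling with coupled Markov chains and applications to statistical
mechanics. \emph{Random Structures Algorithms}, 9:223--252, 1996.

\bibitem[Tie98]{Tie98}
L.~Tierney.
A note on Metropolis-Hastings kernels for general state spaces.
\emph{Ann. Appl. Probab.}, 8(1):1--9, 1998.

\end{thebibliography}

\end{document}
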